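# Sensor Cross-Talk and the Limits of Global Stabilization by Bounded Static Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether global stabilization with a bounded input survives small relative errors in the measured state. For the voltage-limited active magnetic bearing (AMB) model, and for chains of three or more integrators, every bounded continuous static feedback that is semialgebraic, or more generally o-minimal, has divergent trajectories for almost every constant sensor matrix. For stabilizable single-input linear plants without exponentially unstable modes, some bounded continuous static feedback tolerates all sufficiently small time-varying relative errors if and only if a saturated *linear* feedback does. This happens exactly when the nonzero imaginary eigenvalues are simple and the zero eigenvalue is at most double. A sampled-data controller with memory tolerates such errors on all of these linear plants, and on the AMB with positive bias.

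## 1 Introduction

The amplifiers of an active magnetic bearing (AMB) deliver a limited voltage, and this limit matters most when the bias flux is lowered to save power. Voltage is three integrations away from rotor position. A low-bias AMB is therefore a physical instance of a classical problem: stabilizing a chain of integrators with a bounded input.

Fuller [3] and Sussmann and Yang [14] showed that saturated linear feedback cannot globally stabilize three or more integrators. Nonlinear static feedback can. Nested saturations [15] and forwarding [9] are the best known designs, and bounded feedback globally stabilizes every stabilizable linear plant without exponentially unstable modes [13]. Tsiotras and Arcak [16] applied nested saturations to the AMB. Mazenc, de Queiroz, Malisoff and Gao [10] then gave a bounded AMB controller with a global control Lyapunov function (CLF). They also raised the issue of errors in sensing displacement, velocity and flux, but the redesign they suggest need not respect the voltage limit.

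Here we keep the input bound and let the sensing error be a small fraction of the size of the state. This covers miscalibration and *cross-talk*, in which a little of one variable leaks into the reading of another. We prove three results.

(i) For the AMB and for chains of three or more integrators, Fuller's obstruction applies to every bounded continuous o-minimal feedback, once the constant sensor matrix is generic.

(ii) For single-input linear plants and time-varying errors, we determine exactly when some bounded continuous static feedback is globally robust. Nonlinear feedback succeeds on no plant where saturated linear feedback fails.

(iii) A clock and memory remove the obstruction for every linear plant that bounded inputs can globally stabilize, and for the AMB with positive bias.

Earlier work on sensing errors addresses different questions. A smooth CLF gives robustness to errors whose permitted size is not prescribed in advance [7], and clocks can reduce sensitivity to such errors [12]. Freeman [2] constructed a nonlinear plant that no continuous static feedback makes globally robust to additive sensor noise. Fragility of linear controllers is discussed in [5]. In discrete time, [1] treats multiplicative observation noise for exponentially unstable plants, and [19] shows that plant uncertainty can require nonlinear dynamic feedback. The positive half of (ii) is essentially due to Liu, Chitour and Sontag [8] for neutrally stable plants. Plants that also contain a double integrator were stabilized by saturated linear feedback, with exact measurements, in [17]. To our knowledge, the impossibility results in (i) and (ii) are new.

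The proofs borrow the sign bookkeeping of oscillation theory [6] and the weighted divergence of Bendixson, Dulac and Rantzer [11]. The controller in (iii) alternates observation and correction, as is common in quantized control [4].

Section 2 fixes the models and the notion of robustness. Section 3 contains four lemmas, and Section 4 the three theorems. Section 5 works out the effect of cross-talk on the controller of [10], and Section 6 concludes.

## 2 Models and Problem Statement

With $x_1,x_2,x_3$ denoting displacement, velocity and generalized control flux, the AMB model of [10, 16] is the case $n=3$ of

$$
\dot x_i=x_{i+1}\ \ (i\le n-2),\qquad \dot x_{n-1}=g(x_n),\qquad \dot x_n=u,\qquad g(s)=\beta_0s+\beta_1s|s|. \tag{1}
$$

We allow any $n\ge3$ and any $\beta_0,\beta_1\ge0$ that are not both zero. Zero bias corresponds to $\beta_0=0$, and the chain of integrators to $g(s)=s$. After rescaling $x_n$ and $u$, the voltage limit reads $|u|\le1$.

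We also consider linear plants

$$
\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad |u|\le1, \tag{2}
$$

and write $b$ for $B$ when there is one input. We always assume the condition that characterizes global stabilizability by bounded feedback [13]:

**(H)** $(A,B)$ is stabilizable and $A$ has no eigenvalue with positive real part.

The *center part* and *stable part* of (2) correspond to the eigenvalues on and off the imaginary axis. Multiplicities are algebraic.

A *static feedback* is a continuous map $F:\mathbb R^n\to[-1,1]$. We apply it as

$$
u=F(x+e),\qquad |e(t)|\le\varepsilon|x(t)|, \tag{3}
$$

with $e$ measurable. Equivalently, $u=F((I+E(t))x)$ with $\|E(t)\|\le\varepsilon$. We say that $F$ has a *positive margin* if, for some $\varepsilon>0$, the origin is Lyapunov stable uniformly in $e$ and every solution tends to $0$. A linear change of coordinates only changes $\varepsilon$.

An input value is *available* at $x$ if it equals $F(x')$ for some $x'$ with $|x'-x|\le\varepsilon|x|$. The available values form an interval. By Filippov's selection lemma, any trajectory whose input is available at almost every time satisfies (3).

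A function is *tame* if it is definable in an o-minimal expansion of the real field [18]. This includes semialgebraic functions and all finite formulas built from them, $\exp$, $\log$, $\tanh$ and $\arctan$ [20].

Throughout, $\sigma$ is the standard saturation onto $[-1,1]$, and $\mathbf e_1$ is the first coordinate vector. The letters $C,c$ denote positive constants that may change from line to line.

## 3 Preliminary Results

### 3.1 Large motions of the chain

Along a trajectory of (1), put $X=(x_1,\dots,x_{n-1},g(x_n))$, and write $y=X_1$, $w=X_{n-1}$, $a=X_n$. Then $X_j=y^{(j-1)}$ and

$$
\dot a=(\beta_0^2+4\beta_1|a|)^{1/2}\,u. \tag{4}
$$

For $\delta\in(0,1]$ and $R>0$, let

$$
\mathcal K=\{X:\ |y|>R,\ \ |X_j|<\delta|y|\text{ for }2\le j\le n\}.
$$

Given $L>0$, call $t_0$ a *launch time* if $X_1,\dots,X_{n-1}$ are all positive, or all negative, throughout $[t_0-L,t_0]$. Its *flight* is $[t_0,t_1)$, where $t_1\le\infty$ is the first subsequent time with $X\notin\mathcal K$. Given $\Lambda>0$, its *window* is $[t_1,t_2]$, where $t_2=t_1+\Lambda$.

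**Lemma 1.** Given $\delta$ and $R$, there is $L\ge1$ such that, for each $\Lambda\ge L+2+2\,n!/\delta$, there are $C$ and $w_*>R$ for which every trajectory of (1) with $|u|\le1$ has the following properties.

(a) If $|y|\le|y(t)|$ on $[t-L,t]$ and $|X(t)|\ge w_*$, then $X(t)\in\mathcal K$.

(b) Let $t_0$ be a launch time with $w_0:=|w(t_0)|\ge w_*$, and let $yu\le0$ on its flight. Then $|y|\ge w_0/\delta$ on the flight. If $t_1=\infty$, then $|y|\to\infty$. Otherwise:

- at $t_1$, the coordinates $X_2,\dots,X_n$ have the sign opposite to $y$, and their largest modulus is $\delta|y|$;
- $t_2$ is a launch time of the opposite sign, and $|X|\ge w_0/2$ on $[t_0,t_2]$;
- with $a_1=|a(t_1)|$, there is $t_*\in[t_1,t_1+n!/\delta]$ such that $W:=|w(t_1)|+a_1(t_*-t_1)$ satisfies

$$
W\ge(n-2)w_0,\qquad |w(t_2)|\ge W+\tfrac\Lambda2a_1-C. \tag{5}
$$

(c) In (b), suppose that $t_1<\infty$ and that $|u|\ge c_0|y|^{-3/4}$ on the flight, for a fixed $c_0>0$. If $w_0$ is large enough, then $|w(t_2)|\ge w_0+1$.

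**Remark 1.** Nothing beyond $|u|\le1$ is assumed in the window, where $y$ crosses zero.

*Proof.* By (4) and $|\dot x_n|\le1$, on a time interval of fixed length around $t$, the vector $X$ differs from the free motion ($u=0$) through $X(t)$ by at most

$$
C(1+|a(t)|)^{1/2}. \tag{6}
$$

(a) On $[t-L,t]$, the degree $n-1$ Taylor polynomial of $y$ at $t$ is bounded by $|y(t)|$ plus (6). A polynomial of this degree that is bounded by $1$ on an interval of length $L$ has $j$th derivative at most $c_nL^{-j}$ there. So, for $L$ large,

$$
|X_j(t)|\le\tfrac\delta4|y(t)|+C(1+|a(t)|)^{1/2},\qquad 2\le j\le n.
$$

The case $j=n$ gives $|a|\le C(1+|y|)$. Thus large $|X|$ forces large $|y|$, and then $X\in\mathcal K$.

(b) By symmetry, take the launch positive. By (a), $X(t_0)\in\mathcal K$. On the flight $a$ is nonincreasing.

If some $X_j$ with $j\ge2$ is negative at a time of the flight, then $X_j,\dots,X_n$ are negative from that time through $t_1$. This follows by downward induction on $j$: for $j<n$, the coordinate $X_j$ starts positive, so $X_{j+1}$ must have been negative earlier.

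If $X_2$ is never negative, then $y$ is nondecreasing and (a) gives $t_1=\infty$. Also $a\ge0$, since otherwise $y\to-\infty$. Hence $X_2\ge X_2(t_0)>0$ and $y\to\infty$.

Otherwise $t_1<\infty$, and $X_2,\dots,X_n$ are negative at $t_1$. Let $\tilde X$ agree with $X$ up to $t_1$ and follow the free motion afterwards. Then $\tilde w$ is concave on $[t_0,\infty)$. If $t>t_0$ and $\tilde y(t)\le y(t_0)$, Taylor's formula gives

$$
\int_{t_0}^t(t-s)^{n-3}\tilde w(s)\,ds\le0.
$$

Bounding $\tilde w$ below by its chord yields

$$
-\tilde w(t)\ge(n-2)w_0. \tag{7}
$$

So at each time of the flight, either $y\ge y(t_0)$ or $|w|\ge w_0$. In both cases $y\ge w_0/\delta>R$. The exit from $\mathcal K$ therefore occurs with $\max_{j\ge2}|X_j|=\delta y\ge w_0$.

It follows that $\tilde y$ vanishes at some $t_*\le t_1+n!/\delta$. We have $W=|\tilde w(t_*)|$, so (7) gives the first part of (5).

For $t\ge t_*+1$ and $j\le n-1$, we have $\tilde X_j(t)\le-c(w_0+a_1)$. By (6), $t_2$ is a negative launch time if $w_*$ is large. Similarly, $|\tilde X|\ge\max(w_0,a_1)$ on the window gives $|X|\ge w_0/2$. Finally,

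$$
|w(t_2)|\ge W+(\tfrac\Lambda2+1)a_1-C(1+a_1)^{1/2},
$$

which gives the second part of (5).

(c) For $n\ge4$ this follows from (5). Let $n=3$ and $T=t_*-t_0$. The trapezoid formula and $\int_{t_0}^{t_*}\tilde w\le0$ give

$$
W-w_0\ge\frac1T\int_{t_0}^{t_1}(t-t_0)(t_*-t)|\dot a|\,dt. \tag{8}
$$

Suppose that $|w(t_2)|<w_0+1$. By (5), $a_1\le C$ and $W\le w_0+C\le2w_0$. Hence $T\ge w_0/a_1\ge cw_0$, and $\tilde y(t)\le2w_0(t_*-t)$ on $[t_0,t_*]$.

Let $t_m$ be the zero of $w$ in the flight. Concavity gives $y(t_m)\ge w_0(t_m-t_0)/2$, so $t_*-t_m\ge T/5$. It also gives $|a|\ge w_0/T$ on $[t_m,t_1]$. For large $w_0$, the interval $[t_*-T/5,\,t_*-T/10]$ lies in $[t_m,t_1]$. On it, by (4),

$$
|\dot a|\ge c(w_0/T)^{1/2}(w_0T)^{-3/4}.
$$

The right side of (8) is then at least $cT^{3/4}w_0^{-1/4}\ge cw_0^{1/2}$. For large $w_0$ this contradicts $W-w_0\le C$. ∎

### 3.2 Two obstructions

**Lemma 2.** Let (2) have one input. Suppose that zero has multiplicity $\nu\ge3$ and that the other imaginary eigenvalues are simple. For every static feedback $F$ and all $\varepsilon,R>0$, some solution of (2)–(3) has $|x(t)|\ge R$ for all $t\ge0$.

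**Remark 2.** The delicate case is $\nu=3$, where the feedback can slow the motion slightly at each zero crossing. We use the error to give these corrections a net impulse of fixed sign. Cancelling that impulse during the flights restores the lost speed.

*Proof.* Choose coordinates $x=(X,z)$ in which $X$ is a chain of $\nu$ integrators and $z$ carries the other modes. With $z(0)=0$ we have $|z(t)|\le C_0\int_0^t|u|$. We track this through the nondecreasing function

$$
I(t)=\int_0^t|u|+|a(t)|.
$$

Let $f(y)=F(y\mathbf e_1,0)$. A zero of $f$ with $|y|\ge R$ gives the required solution as an equilibrium, so assume there is none.

Fix $\eta\le1/10$ with $1/\eta$ an integer and $(10+6C_0)\eta\le\varepsilon$. Put $\ell=8/\eta$, and fix $\delta$ with

$$
(\nu+2C_0)\delta\le\varepsilon,\qquad 1/\delta\ge\ell+80\ell^2/\eta. \tag{9}
$$

We apply Lemma 1 with $n=\nu$. We take $\Lambda\ge16/\eta$ large, and then $\rho$ large.

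*Step 1: flights.* Start at $X(0)=(\rho,\dots,\rho,L)$ and use $e=0$ on $[0,L]$. Call a launch time *good* if $|w|\ge\rho$ and $I\le\eta|w|$ at that time. The time $L$ is good.

On flights we use $u=f(y)$. This has constant sign, so $\int_0^t|u|\le I(t_0)+|a(t)|$. If $I(t_0)\le w_0$ and $|y|\ge w_0/\delta$, then $x$ is within $(\nu+2C_0)\delta|y|$ of $(y\mathbf e_1,0)$. Thus $f(y)$ is available.

If $f>0$ on $[R,\infty)$, then $y$ increases forever, the flight never ends by Lemma 1(a), and we are done. The case $f<0$ on $(-\infty,-R]$ is symmetric. So assume that $yf(y)<0$ for $|y|\ge R$.

It suffices to continue from any good launch time, keeping $|X|\ge\rho/4$, either forever or up to a good launch time at least $\Lambda$ later. An endless flight achieves this. For a finite flight and its window, $I(t_2)-I(t_0)\le2a_1+2\Lambda$, so (5) gives

$$
|w(t_2)|-w_0\ge(\nu-3)w_0+\tfrac2\eta\big(I(t_2)-I(t_0)\big)+\tfrac\Lambda4a_1-C. \tag{10}
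$$

If $\nu\ge4$, use $e=0$ in the window. Then $t_2$ is good by (10). From now on, $\nu=3$.

*Step 2: regular windows.* Let $\tau_0$ be good and $v=|w(\tau_0)|$. Call a later window *regular* if, at its start,

$$
\big||w(t_1)|-v\big|\le\eta v\quad\text{and}\quad a_1\le\sqrt v.
$$

In a regular window put $s=t-t_1-1/\delta$, and let $\pm$ be the sign of $w(t_1)$. By Lemma 1(b),

$$
X(t)=w(t_1)(s,1,0)+O(\sqrt v).
$$

In particular, $y$ has exactly one zero in the window, and it has $|s|\le1$.

Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $1$ for $|s|\le1/\eta$ and to $0$ for $|s|\ge2/\eta$. Put $\xi(s)=v(s,\chi(s),0)$ and $\phi_\pm(s)=F(\pm\xi(s),0)$. For $|s'-s|\le\eta$,

$$
|X\mp\xi(s')|\le5\eta v\sqrt{1+s^2}\le10\eta|X|.
$$

So $\phi_\pm(s')$ is available as long as $I\le3\eta v$. For $|s|\ge\ell$, the value $\phi_\pm(s)=f(\pm vs)$ has the sign opposite to $y$.

For $|s|\le\ell$, let $\overline\phi_\pm(s)$ and $\underline\phi_\pm(s)$ be the maximum and minimum of $\phi_\pm$ on $[s-\eta,s+\eta]\cap[-\ell,\ell]$. For $|s|>\ell$, let both equal $\phi_\pm(s)$. Let $\kappa$ be the maximum of $|\phi_+|$ and $|\phi_-|$ on $[-\ell,\ell]$.

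Each $\phi_\pm$ changes sign on $[-\ell,\ell]$. Splitting this interval into pieces of length $\eta$ and adding the oscillations gives

$$
\sum_\pm\int(\overline\phi_\pm-\underline\phi_\pm)\,ds\ge\eta\kappa.
$$

Hence one of the two choices $U_\pm=\overline\phi_\pm$ or $U_\pm=\underline\phi_\pm$ satisfies

$$
|Q|\ge\frac{\eta\kappa}2,\qquad Q:=\sum_\pm\int_{-1/\delta}^{\Lambda-1/\delta}U_\pm\,ds.
$$

Fix this choice, and apply $u=U_\pm(s)$ in each window until the first irregular one.

*Step 3: the speed balance.* Suppose that the first $m\ge1$ windows are regular. Let $\tau_k$ be the end of the $k$th window, $s_k$ the time at which $y$ vanishes in it, and $v_k=|w(s_k)|$. The trapezoid formula gives

$$
v_{k+1}-v_k=-\int_{s_k}^{s_{k+1}}\frac{(t-s_k)(s_{k+1}-t)}{s_{k+1}-s_k}\,u\operatorname{sign}y\,dt.
$$

The kernel lies between $d/2$ and $d$, where $d$ is the distance to the nearer endpoint. Within $[s_1,s_m]$, let $P$ be the integral of $|u|$ over the flights, and $N$ its integral over the parts of the windows with $|s|>\ell$. Then

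$$
v_m-v_1\ge\frac P{4\delta}+\frac\ell4N-4\ell^2\kappa m,\qquad \int_{s_1}^{s_m}|u|\le P+N+2\ell\kappa m.
$$

The windows alternate in sign, so each consecutive pair contributes $Q$ to $\int u$. Since $\dot a=u$ and $|a|\le\sqrt v$ at the start of each window, we get $m|Q|/2\le P+3\sqrt v$. Therefore $\kappa m\le4(P+3\sqrt v)/\eta$. By (9),

$$
v_m-v_1\ge\frac2\eta\int_{s_1}^{s_m}|u|-\frac{60\ell^2}\eta\sqrt v.
$$

Within a regular window $|w|$ can decrease by at most $\Lambda^2$, because $a$ starts with the sign of $w$. Together with $W\ge w_0$, this gives

$$
v_1\ge v-6\sqrt v/\delta-\Lambda^2,\qquad |w(\tau_m)|\ge v_m-\Lambda^2.
$$

Also $I(\tau_m)-I(\tau_0)\le\int_{s_1}^{s_m}|u|+3\sqrt v$. For $\rho$ large, we obtain

$$
|w(\tau_m)|-v\ge\tfrac2\eta\big(I(\tau_m)-I(\tau_0)\big)-C_1\sqrt v, \tag{11}
$$

where $C_1$ depends only on $\eta$ and $\delta$. This also holds for $m=0$.

By (11) and regularity, $|w(\tau_m)|\ge v/2$ and $I(\tau_m)\le2\eta v$. So Lemma 1 applies to the next flight, and our inputs are available on that flight and on the next window if it is regular. If all windows are regular, we are done.

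*Step 4: the first irregular window.* Use $e=0$ in this window $[t_1,t_2]$, and put $J=I(t_2)-I(\tau_0)$. By (10) and (11),

$$
|w(t_2)|-v\ge\tfrac2\eta J+\tfrac\Lambda4a_1-C_1\sqrt v-C. \tag{12}
$$

We take $\Lambda\ge4C_1+4$ and consider two cases.

1. If $a_1>\sqrt v$, then (12) gives $|w(t_2)|-v\ge J/\eta$.
2. If $a_1\le\sqrt v$, then $|w(t_1)|\ge v-(C_1+6/\delta)\sqrt v$. Irregularity forces $|w(t_1)|>(1+\eta)v$, so $|w(t_2)|-v\ge\eta v-C$. Averaging with (12) again gives $|w(t_2)|-v\ge J/\eta$.

In both cases $t_2$ is good. ∎

For repeated oscillatory modes we use a different argument: the error can make the closed loop expand a weighted volume.

**Lemma 3.** Let (2) have one input and an eigenvalue $i\omega\ne0$ of multiplicity at least two. Then the conclusion of Lemma 2 holds.

*Proof.* We may take $\varepsilon\le1$ and $R$ large. Started at zero, the stable part stays bounded, so half of the error allowance erases it from the reading when $|x|\ge R$. We may thus assume that there is no stable part. Then $\operatorname{tr}A=0$.

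By the Hautus test, there are complex row vectors $\zeta,\vartheta$ with

$$
\zeta A=i\omega\zeta,\qquad \vartheta A=i\omega\vartheta+\zeta,\qquad \zeta b=1,\qquad \vartheta b=0.
$$

Put $\alpha=\operatorname{Re}(\zeta x)$.

*Step 1: smoothing.* Let $\varphi$ be a smooth probability density supported in the ball of radius $\varepsilon/4$, and let $\varphi_0=\varphi^2/\int\varphi^2$. For $x\ne0$, write $F_x(r)=F(x+|x|r)$ and define

$$
G(x)=\int F_x\varphi,\qquad G_0(x)=\int F_x\varphi_0,
$$

$$
\gamma(x)=\tfrac12\iint|F_x(r)-F_x(r')|\,\varphi(r)\varphi(r')\,dr\,dr'.
$$

The substitution $x'=x+|x|r$ shows that these functions are smooth, with gradients $O(1/|x|)$. The numbers $G\pm\gamma$ are averages of the maximum and minimum of $F_x(r)$ and $F_x(r')$. So both lie in the range of $F$ on the ball of radius $\varepsilon|x|/4$ about $x$.

We have $\int|F_x-G(x)|\varphi\le2\gamma(x)$ and $\varphi_0+|\nabla\varphi_0|\le C\varphi$. The $x$-gradient of the averaging kernel has integral zero, so we may subtract $G(x)$ from $F$ when computing $\nabla G_0$. This gives

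$$
|G_0-G|+|x|\,|\nabla G_0|\le C\gamma. \tag{13}
$$

*Step 2: an available input.* Put $\delta=\varepsilon/(8|b|)$ and $\mathcal C=\{x:|\alpha|\ge\delta|x|\}$. This cone has $b$ in its interior. Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-\delta,\delta]$ and to $0$ outside $[-2\delta,2\delta]$. Define

$$
\Pi(x)=x-\chi(\alpha/|x|)\,\alpha b,\qquad \Gamma=\gamma\circ\Pi.
$$

Then $|\Pi(x)-x|\le\varepsilon|x|/4$, the derivative of $\Pi$ is bounded, and its derivative in the direction $b$ vanishes outside $\mathcal C$.

Let $\theta:\mathbb R\to[-1,1]$ satisfy $\theta'(\alpha)=c(1+\alpha^2)^{-3/4}$. For $|x|\ge1$, the input

$$
k(x)=G(\Pi(x))+\Gamma(x)\theta(\alpha)
$$

is available. Extend it smoothly to the unit ball. The vector field $\mathcal X=Ax+bk(x)$ is complete, and for $|x|\ge1$,

$$
\operatorname{div}\mathcal X\ge\Gamma\theta'(\alpha)-C|x|^{-1}\mathbf 1_{\mathcal C}. \tag{14}
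$$

*Step 3: a weight.* Dots now denote derivatives along $\mathcal X$, for $|x|\ge1$. Let $\bar u=G_0\circ\Pi$. By (13), $|k-\bar u|+|\dot{\bar u}|\le C\Gamma$. Therefore

$$
Z=\zeta x+\frac{\bar u}{i\omega},\qquad Y=\vartheta x+\frac{\bar u}{\omega^2}
$$

satisfy $\dot Z=i\omega Z+O(\Gamma)$ and $\dot Y=i\omega Y+Z+O(\Gamma)$. Where $Z\neq0$, put $q=Y/Z$. Then

$$
\dot q=1+O\big(\Gamma(1+|q|)/|Z|\big),\qquad \tfrac d{dt}|Z|=O(\Gamma).
$$

The function $\psi(q)=\operatorname{Re}q/\sqrt{1+|q|^2}$ has gradient $O(1/(1+|q|))$. Its derivative with respect to $\operatorname{Re}q$ is at least $(1+|q|^2)^{-3/2}$.

Let $\lambda(r)=r^{-3/4}\lambda_0(r/r_0)$, where $r_0\ge1$ and $\lambda_0\ge0$ is smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. The function $h=\lambda(|Z|)\psi(q)$, taken to be zero where $|Z|\le r_0$, is smooth and bounded. Extend it smoothly to the unit ball. With $C$ independent of $r_0$,

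$$
\dot h\ge\lambda(|Z|)(1+|q|^2)^{-3/2}-C\,\Gamma\,|Z|^{-7/4}\mathbf 1_{\{|Z|\ge r_0\}}. \tag{15}
$$

Since $|\alpha|\le|Z|+C$, we have $\theta'(\alpha)\ge c|Z|^{-3/2}$ for $|Z|\ge1$. For large $r_0$, the positive term of (14) therefore absorbs the negative term of (15).

On $\mathcal C$, for large $|x|$, the modulus $|Z|$ is comparable to $|x|$ and $q$ is bounded. There the positive term of (15) absorbs the negative term of (14). Thus, for $R$ large,

$$
\operatorname{div}(e^h\mathcal X)\ge c|x|^{-3/4}\mathbf 1_{\mathcal C}\qquad\text{for }|x|\ge R. \tag{16}
$$

*Step 4: volume.* Let $\Phi_t$ be the flow of $\mathcal X$, and let $D_r$ be the closed ball of radius $r$. Let $K_j\supset D_R$ be the compact set of points whose orbits meet $D_R$ during $[0,j]$. For small $t>0$,

$$
\Phi_t(K_j)\subset K_j\cup D_{R+Ct}.
$$

Apply the measure $e^h\,dx$ and differentiate at $t=0$. Liouville's formula gives $\int_{K_j}\operatorname{div}(e^h\mathcal X)\le C$, uniformly in $j$.

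By (16), the integral over $\mathbb R^n$ is $+\infty$. So the increasing sets $K_j$ do not exhaust $\mathbb R^n$, and some forward orbit never meets $D_R$. ∎

### 3.3 A robust saturated linear feedback

**Lemma 4.** Let (2) have one input. Suppose that its nonzero imaginary eigenvalues are simple and that zero has multiplicity at most two. Then some feedback $F(x)=-\sigma(Kx)$ has a positive margin.

*Proof.* The gain will involve only the center part $x_c$. The stable part eventually stays in a fixed ball. From then on, the scalar error $d=Ke$ satisfies $|d|\le\varepsilon'(1+|x_c|)$ with $\varepsilon'=C\varepsilon$. We will establish two properties.

- **(A)** For $d=0$, the center part is globally asymptotically stable.
- **(B)** For small $\varepsilon'$, every solution visits a fixed compact set at arbitrarily late times.

These suffice. By (A), the full error-free loop is globally asymptotically stable. It is linear near $0$, so a quadratic Lyapunov function decreases on a fixed ellipsoid under all small relative errors. Error-free solutions from the compact set reach a smaller ellipsoid in a uniform time. By Gronwall's inequality, perturbed solutions reach the larger one when $\varepsilon$ is small.

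*Case 1: zero is at most simple.* The center part can be written $\dot p=Sp+\bar bu$, with $S$ skew-symmetric and $(S,\bar b)$ controllable. Take $u=-\sigma(s)$, where $s=\bar b^\top p+d$. The matrix $H=S-\bar b\bar b^\top$ is Hurwitz. Let $H^\top P+PH=-I$.

Following [8], put $V=\frac23|P\bar b||p|^3+p^\top Pp$. The inequality $|s-\sigma(s)|\le s\sigma(s)$ gives

$$
\dot V\le-|p|^2+4|P\bar b||p||d|,
$$

which proves (A) and (B).

*Case 2: zero is double.* Write the center part as

$$
\dot x_1=x_2,\qquad \dot x_2=u,\qquad \dot z=S_1z+b_1u,
$$

with $S_1$ skew-symmetric and invertible ($z$ may be absent). Put $p=(x_2,z)$ and $q=x_1+b_1^\top S_1^{-1}z$. Then $\dot p=Sp+\bar bu$ and $\dot q=\bar b^\top p$, where $S=0\oplus S_1$ and $\bar b=(1,b_1)$. The pair $(\bar b^\top,S)$ is observable.

Take $u=-\sigma(q+\dot q+d)$, and set

$$
V=\tfrac12|p|^2+\int_0^q\sigma,\qquad \Delta=\sigma(q+\dot q+d)-\sigma(q).
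$$

Since $\sigma$ is monotone,

$$
\dot V=-\dot q\Delta\le2|d|. \tag{17}
$$

For (A), let $d=0$ and consider a bounded solution with $\dot V\equiv0$. Then $\Delta\equiv0$ and $\dot x_2=-\sigma(q)$, so $|q|<1$ at some time. Whenever $|q|<1$ we have $\dot q=0$, so $q$ is constant. Boundedness gives $q=0$, and observability gives $p=0$. LaSalle's principle proves (A).

For (B), first consider a free motion with $q(0)=0$ and $|p|=1$. The function $q$ is analytic and not identically zero, so $\dot q/q\to-\infty$ as $t\uparrow0$. Thus $q$ and $q+\dot q$ have opposite signs just before $0$. By compactness, there is $\delta\in(0,1)$ with the following property: for every free motion with $|q(0)|\le\delta$ and $|p|=1$, these two functions have opposite signs and moduli at least $\delta$ on a subinterval of $[-1,0]$ of length $\delta$.

Take $\varepsilon'$ small and $V_0$ large, and suppose that a solution has $V\ge V_0$ for all $t\ge t_0$. Call $t$ *central* if $|q(t)|\le\delta|p(t)|$.

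At a noncentral time, $|q|\ge4$ and $|d|\le|q|/4$. If $\Delta\ne0$, then $\Delta$ and $\dot q$ both oppose $q$, and $|\dot q|\ge|q|/2$. Hence $\dot V\le-|\Delta|$.

At a central time $t\ge t_0+1$, the number $r=|p(t)|$ is large. On $[t-1,t]$, the solution is within $O(1)$ of the free motion through its endpoint, and $|d|\le C\varepsilon'r$. On the subinterval found above, $|\Delta|=2$ and $\dot V\le-2\delta r$. Using (17) elsewhere, we get $V(t)\le V(t-1)-1$.

Now go backwards from any time, repeatedly moving to the latest central time and then one unit further back, until reaching $[t_0,t_0+1]$. Each unit step raises $V$ by at least $1$, and the other moves do not lower it. So $V$ is bounded, and the number of unit steps is bounded independently of the starting time. Hence the set of central times is bounded.

After the last central time, $q$ has constant sign and $\int^\infty|\Delta|<\infty$. Then $\dot x_2=-\operatorname{sign}q-\Delta$ makes $x_2$ unbounded, a contradiction. This proves (B). ∎

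## 4 Main Results

The first theorem concerns constant cross-talk. The sensors deliver $Mx$, and only the response $M\mathbf e_1$ to displacement matters.

**Theorem 1.** Let $F:\mathbb R^p\to[-1,1]$ be continuous and tame. There is a closed, nowhere dense cone $\mathcal N\subset\mathbb R^p$ of measure zero with the following property. For every $M\in\mathbb R^{p\times n}$ with $M\mathbf e_1\notin\mathcal N$, there are $\rho>0$ and $\varsigma\in\{-1,1\}$ such that every solution of (1) with

$$
u=F(Mx),\qquad \varsigma x_j(0)>\rho\quad(1\le j\le n)
$$

satisfies $|x(t)|\to\infty$.

*Proof.* We use two facts about definable sets [18, Chapter 4]. The boundary of a definable subset of $\mathbb R^p$ has dimension less than $p$. Also, $\dim(\overline D\setminus D)<\dim D$ for every nonempty definable set $D$.

Let $\Sigma$ be the union of the boundaries of

$$
S_\pm=\{\xi\ne0:\ \pm F(\pm\xi)\le-|\xi|^{-3/4}\}.
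$$

Let $D$ be its image under $\xi\mapsto\xi/(1+|\xi|)$. Then $\overline D$ meets the unit sphere in a set of dimension at most $p-2$, which is empty if $p=1$. Let $\mathcal N$ be the cone over that set, with the origin included. It is closed, nowhere dense and null.

If $M\mathbf e_1\notin\mathcal N$, a truncated open convex cone around its ray misses $\Sigma$. Being connected, this cone lies inside or outside each of $S_\pm$. On $\mathcal K$ we have $Mx=y(M\mathbf e_1+O(\delta+1/R))$. So, for small $\delta$ and large $R$, one of

$$
u\operatorname{sign}y\le-c_0|y|^{-3/4},\qquad\quad u\operatorname{sign}y\ge-C|y|^{-3/4} \tag{18}
$$

holds throughout the half $y>0$ of $\mathcal K$, and one holds throughout the half $y<0$.

1. Suppose that the second inequality holds on one half, say $y>0$. Start with all $x_j>\rho$. As long as $x_n\ge1$, the position increases and $y\ge ct^{n-1}$. By Lemma 1(a), $X\in\mathcal K$ for $t\ge L$. Therefore
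$$
x_n(t)\ge\rho-L-C\int_L^\infty s^{-3/2}\,ds>1
$$
if $\rho$ is large. So $x_n>1$ forever, and $y\to\infty$.

2. Suppose that the first inequality holds on both halves. If all $x_j(0)>\rho$ with $\rho$ large, then $L$ is a launch time. By Lemma 1(b)–(c), either some flight is endless and $|y|\to\infty$, or $|w|$ increases by at least $1$ from each launch to the next. In the latter case, the bound $|X|\ge w_0/2$ on each flight and window gives $|X|\to\infty$. ∎

**Remark 3.** For $p=1$, Theorem 1 gives the result of [3, 14] for tame continuous saturations. For $p=n$, it applies to nested saturations and to the controller of [10], with either of the saturations proposed there. The sensor matrices for which they fail contain an open dense set of full measure. It also applies to feedforward neural networks of any size with continuous tame activations and bounded output, where $M$ collects all weights acting on the state. Whatever the other weights are, almost no $M$ is globally stabilizing.

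With time-varying errors, tameness is not needed and the single-input case can be settled completely.

**Theorem 2.** Let (2) have one input and satisfy (H). The following are equivalent.

(i) Some continuous $F:\mathbb R^n\to[-1,1]$ has a positive margin.

(ii) Some saturated linear feedback $-\sigma(Kx)$ has a positive margin.

(iii) Every nonzero imaginary eigenvalue of $A$ is simple, and zero has multiplicity at most two.

If (iii) fails, then for every static feedback $F$ and all $\varepsilon,R>0$, some solution of (2)–(3) has $|x(t)|\ge R$ for all $t\ge0$.

*Proof.* Lemma 4 shows that (iii) implies (ii), which implies (i). Suppose that (iii) fails. Lemma 3 applies if some nonzero imaginary eigenvalue is repeated, and Lemma 2 applies otherwise. This proves the last assertion, which excludes (i). ∎

**Remark 4.** Discontinuous feedback does not help if chattering is allowed. Let $F$ be Borel, and let the available inputs be the convex hull of its values on the error ball. The last assertion of Theorem 2 still holds. To see this, apply it with tolerance $\varepsilon/4$ to the average $G$ from Lemma 3, cut off near the origin.

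The final theorem shows that the corrupted readings do carry enough information, provided that they can be stored.

**Theorem 3.** Consider either (2) under (H), with any number of inputs, or (1) with $\beta_0>0$. There are $\varepsilon>0$, a function $\Psi$ of class $\mathcal{KL}$, and a causal controller using a clock and finitely many stored samples of $x+e$, such that

$$
|u(t)|\le1,\qquad |x(t)|\le\Psi(|x(0)|,t)\qquad(t\ge0)
$$

whenever $|e(t)|\le\varepsilon|x(t)|$ for all $t$.

*Proof.* From its first reading, the controller sets $T=T_0(1+|x(0)+e(0)|^2)$, with $T_0$ large. It then works in cycles of length $2T$. The constants below do not depend on $T$ or $\varepsilon$.

*Linear plants.* Let $x^s$ be the stable part. Write the center part in complex Jordan blocks, with conjugate blocks given conjugate coordinates:

$$
\dot x^j_i=\lambda_jx^j_i+x^j_{i+1}+B^j_iu,\qquad 1\le i\le\nu_j,\quad x^j_{\nu_j+1}=0.
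$$

Put $\|x^j\|=\sum_i(6nT)^{i-1}|x^j_i|$. Free motion for a time at most $2T$ increases this norm by a factor of at most $e^{1/(3n)}\le2^{1/(2n)}$.

For large $T$, the minimum-energy input that steers a center state $v$ to zero in time $T$ satisfies

$$
|u|\le C\max_jT^{-\nu_j}\|v^j\|. \tag{19}
$$

Indeed, use the coordinates $T^{i-1-\nu_j}x^j_i$ and the time $t/T$. The transition matrices on $[-1,1]$ are then uniformly bounded, and the input rows become $T^{i-\nu_j}B^j_i$. By the Riemann–Lebesgue lemma, the Gramian on $[0,1]$ converges as $T\to\infty$ to a matrix that is block diagonal over the distinct eigenvalues. By the Hautus test, the rows $B^j_{\nu_j}$ belonging to one eigenvalue are independent. So the limit is positive definite, which proves (19).

Let $N=\max\{|x^s|,\max_j\|x^j\|\}$ at the start of a cycle. During the first half, set $u=0$ and take $n+1$ equally spaced readings. Their errors are at most $C\varepsilon N$.

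Each $e^{-\lambda_jt}x^j_1(t)$ is a polynomial of degree less than $\nu_j$. Interpolation therefore estimates each block, at the start and at the middle of the cycle, to within $C\varepsilon N$ in the norm $\|\cdot\|$. With the first reading of $x^s$, this also gives a number $\hat N\in[N/2,2N]$.

Let $\hat x^j$ be the mid-cycle estimates. Put $v^j=\hat x^j$ if $\|\hat x^j\|\ge\sqrt\varepsilon\hat N$, and $v^j=0$ otherwise. During the second half, apply the input (19).

A selected block had norm at least $c\sqrt\varepsilon N$ and ends with norm at most $C\varepsilon N$. An unselected block ends where its free motion would, with norm at most $C\sqrt\varepsilon N$. The stable part ends with norm at most $CN/T$. For small $\varepsilon$ and large $T_0$, one cycle thus gives

$$
N^+\le N/2,\qquad \|x^j\|^+\le2^{1/(2n)}\|x^j\|.
$$

It remains to check the input bound. Initially $\|x^j\|\le CT^{\nu_j-1}|x(0)|$ and $N\le CT^n|x(0)|$. After $k$ cycles, use the bound on each block if $2^k\le T^n$, and the bound on $N$ otherwise. In both cases $\|x^j\|\le CT^{\nu_j-1/2}|x(0)|$. Since $\|v^j\|\le C\|x^j\|$, (19) gives

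$$
|u|\le C|x(0)|T^{-1/2}\le1
$$

for large $T_0$. Finally, $|x(t)|\le CT^{2n}2^{-t/(2T)}|x(0)|$ and $T\le T_0(1+4|x(0)|^2)$, which yields $\Psi$.

*System (1).* Let $N=\sum_iT^{i-1}|X_i|$ at the start of a cycle. Since $\beta_0>0$, we have $|x|\le C|X|$. The position readings in the first half again give an estimate $\hat X$ with error at most $C\varepsilon N$ in this norm.

Steer $\hat X$ to zero as a linear chain, with a top input of size at most $CN/T^n$. Put $\hat x_n=g^{-1}(\hat X_n)$ and apply $u=\dot{\hat x}_n$. Then $|u|\le CN/T^n$, and $d=x_n-\hat x_n$ is constant.

With $\bar a=N/T^{n-1}$, the estimation error gives $\beta_0|d|+\beta_1d^2/2\le C\varepsilon\bar a$. Also $\beta_1\hat x_n^2\le C\bar a$ throughout. Hence

$$
|g(x_n)-g(\hat x_n)|\le\beta_0|d|+\beta_1(2|\hat x_n||d|+d^2)\le C\sqrt\varepsilon\,\bar a.
$$

Integration gives $N^+\le C\sqrt\varepsilon N\le N/2$. Initially $N\le CT^{n-1}(|x(0)|+|x(0)|^2)$. So $|u|\le1$ for large $T_0$, and the $\mathcal{KL}$ estimate follows as before. ∎

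## 5 Worked Example

Consider the AMB with $\beta_0,\beta_1>0$. Suppose that displacement and velocity are measured exactly, while the flux reading is $x_3+\varepsilon x_1$ for a constant $\varepsilon>0$. Both mechanisms in the proof of Theorem 1 occur for familiar controllers.

The controller of [10] divides a signal of amplitude at most $c_1+c_2$ by $\beta_0+2\beta_1|x_3|$. With the corrupted reading,

$$
|u|\le\frac{c_1+c_2}{2\beta_1|x_3+\varepsilon x_1|}.
$$

Start at $x=(y_0,0,\phi)$ with $y_0,\phi>0$. While $x_3\ge\phi/2$, we have $x_1\ge y_0+\beta_1\phi^2t^2/8$, and so

$$
\int|u|\,dt\le\frac{\pi(c_1+c_2)}{\sqrt2\,\beta_1^{3/2}\varepsilon\phi\sqrt{y_0}}.
$$

This is less than $\phi/2$ when

$$
y_0>\frac{2\pi^2(c_1+c_2)^2}{\beta_1^3\varepsilon^2\phi^4}.
$$

The flux then stays above $\phi/2$, and the displacement increases without bound.

Next consider a nested saturation $u=-\sigma(kx_3+r(x))$, with $k>0$ and $r$ bounded and continuous. With the same reading, $u=-\operatorname{sign}y$ on $\mathcal K$ for small $\delta$ and large $R$. By Lemma 1, large initial states in the positive orthant produce oscillations of unbounded amplitude.

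These statements concern the global behavior of the model (1). They do not say that the divergent motions start inside the air gap of a given bearing.

## 6 Conclusion

For single-input linear plants, bounded continuous static feedback can tolerate small time-varying relative sensing errors globally only when saturated linear feedback can, and the eigenvalues decide when this is so. For the AMB model and chains of three or more integrators, generic constant cross-talk already defeats every bounded continuous tame feedback. A clock and memory restore a positive margin for all linear plants satisfying (H) and for the AMB with positive bias. We have not classified static feedback with several inputs, or constant cross-talk for repeated oscillatory modes.

## References

[1] J. Ding, Y. Peres, G. Ranade, and A. Zhai, "When Multiplicative Noise Stymies Control," arXiv:1612.03239, 2016.

[2] R. Freeman, "Global Internal Stabilizability Does Not Imply Global External Stabilizability for Small Sensor Disturbances," *IEEE Trans. Automatic Control*, Vol. 40, pp. 2119–2122, 1995.

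[3] A.T. Fuller, "In-the-Large Stability of Relay and Saturating Control Systems with Linear Controllers," *Int. J. Control*, Vol. 10, pp. 457–480, 1969.

[4] R.W. Brockett and D. Liberzon, "Quantized Feedback Stabilization of Linear Systems," *IEEE Trans. Automatic Control*, Vol. 45, pp. 1279–1289, 2000.

[5] L.H. Keel and S.P. Bhattacharyya, "Robust, Fragile, or Optimal?," *IEEE Trans. Automatic Control*, Vol. 42, pp. 1098–1105, 1997.

[6] I.T. Kiguradze and T.A. Chanturia, *Asymptotic Properties of Solutions of Nonautonomous Ordinary Differential Equations*, Dordrecht: Kluwer, 1993.

[7] Yu.S. Ledyaev and E.D. Sontag, "A Lyapunov Characterization of Robust Stabilization," *Nonlinear Analysis*, Vol. 37, pp. 813–840, 1999.

[8] W. Liu, Y. Chitour, and E.D. Sontag, "On Finite-Gain Stabilizability of Linear Systems Subject to Input Saturation," *SIAM J. Control Optim.*, Vol. 34, pp. 1190–1219, 1996.

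[9] F. Mazenc and L. Praly, "Adding Integrations, Saturated Controls, and Stabilization for Feedforward Systems," *IEEE Trans. Automatic Control*, Vol. 41, pp. 1559–1578, 1996.

[10] F. Mazenc, M.S. de Queiroz, M. Malisoff, and F. Gao, "Further Results on Active Magnetic Bearing Control with Input Saturation," arXiv:math/0601650, 2006.

[11] A. Rantzer, "A Dual to Lyapunov's Stability Theorem," *Systems & Control Letters*, Vol. 42, pp. 161–168, 2001.

[12] E.D. Sontag, "Clocks and Insensitivity to Small Measurement Errors," *ESAIM: Control Optim. Calc. Var.*, Vol. 4, pp. 537–557, 1999.

[13] H.J. Sussmann, E.D. Sontag, and Y. Yang, "A General Result on the Stabilization of Linear Systems Using Bounded Controls," *IEEE Trans. Automatic Control*, Vol. 39, pp. 2411–2425, 1994.

[14] H.J. Sussmann and Y. Yang, "On the Stabilizability of Multiple Integrators by Means of Bounded Feedback Controls," *Proc. IEEE Conf. Decision and Control*, Brighton, UK, 1991.

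[15] A.R. Teel, "Global Stabilization and Restricted Tracking for Multiple Integrators with Bounded Controls," *Systems & Control Letters*, Vol. 18, pp. 165–171, 1992.

[16] P. Tsiotras and M. Arcak, "Low-Bias Control of AMB Subject to Voltage Saturation: State-Feedback and Observer Designs," *IEEE Trans. Control Syst. Tech.*, Vol. 13, pp. 262–273, 2005.

[17] F. Tyan and D.S. Bernstein, "Global Stabilization of Systems Containing a Double Integrator Using a Saturated Linear Controller," *Int. J. Robust Nonlinear Control*, Vol. 9, pp. 1143–1156, 1999.

[18] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge: Cambridge University Press, 1998.

[19] A. Shakouri, M. Heidema, and H.J. van Waarde, "Robust Stabilization of Discrete-Time Linear Systems Requires Nonlinear Dynamic Feedback," arXiv:2608.19010, 2026.

[20] L. van den Dries and C. Miller, "On the Real Exponential Field with Restricted Analytic Functions," *Israel J. Math.*, Vol. 85, pp. 19–56, 1994.
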